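# The Independence Relations of Algebraic Conditional Plausibility Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern showed that independence for standard algebraic conditional plausibility measures satisfies the semi-graphoid properties, so that these measures can be represented by Bayesian networks. For measures under which no world is impossible, this result is strengthened to an exact characterization: four rules for irrelevance are sound, and every relation obeying them is realized by a single measure, even on binary variables. In particular, every graphoid is the independence relation of an algebraic measure. When impossible worlds are allowed, laws beyond the semi-graphoid properties still hold, but the valid laws are not recursively enumerable.

## 1. Introduction

Pearl and Paz conjectured that the semi-graphoid properties account for all the general laws of probabilistic conditional independence (Pearl, 1988). Studený (1989, 1992) refuted the conjecture, and its analogue fails for ranking functions too (Studený, 1995). The properties themselves have proved very robust. They have been derived in abstract frameworks by Darwiche (1992), Shenoy (1994), Wilson (1994), Friedman and Halpern (1995), and, for semirings, Hannula (2024). Halpern (2001) derives them for *algebraic conditional plausibility measures*, which include probability measures, ranking functions, possibility measures, and sets of probability measures.

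These are soundness results. The converses known in these frameworks concern restricted collections of statements, such as those given by one Bayesian network (Geiger, Verma, & Pearl, 1990; Halpern, 2001) or those that mention every variable (Hannula, 2024). The question considered here has no such restriction: exactly which independence relations do algebraic measures have?

The main result, Theorem 4.1, answers this question for *positive* measures, those under which every world is possible. Independence is the symmetric part of an asymmetric relation, *irrelevance*. We prove that a relation is the irrelevance relation of a positive algebraic measure if and only if it obeys four rules. It follows that the graphoids are precisely the independence relations of the positive algebraic measures for which irrelevance is symmetric. Thus the graphoid axioms, which are incomplete for probability, are complete for this class.

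We also consider measures that are not positive. Halpern's semi-graphoid theorem (2001, Theorem 4.5) needs the hypothesis that the measure is *standard*, which its statement omits. Under that hypothesis we prove a strictly stronger conclusion. We then show that no effective list of laws can be complete for standard measures, so some restriction such as positivity is unavoidable.

Asymmetric graphoid rules are not new; see (Wilson, 1994; Cozman & Walley, 2005; Moral, 2005). The soundness of the four rules uses arguments of Wilson and Halpern, and Wilson also suggests generating a qualitative conditional probability by identifying conditionals as an agent's judgments require. What is new is the converse. It requires a measure on all pairs of events, with an addition and a multiplication, that creates no unintended independence.

Section 2 reviews algebraic measures. Section 3 proves the soundness results, and Section 4 proves the characterization and examines its limits. Section 5 applies it to Bayesian networks, and Section 6 concludes. Two longer proofs appear in the appendix.

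## 2. Algebraic Conditional Plausibility Measures

Fix a finite set $\mathcal X$ of variables, each with a finite range of at least two values. The set $W$ of *worlds* is the product of the ranges. (Halpern allows other spaces, but pushing a measure forward to $W$ preserves independence among these variables, as well as the properties of being algebraic and standard.) We write $A,B,C,K$ for sets of variables, $AB$ for $A\cup B$, and $w_A$ for the restriction of a world $w$ to $A$.

Let $D$ be a partially ordered set with least element $\bot$ and greatest element $\top$. Let $\mathcal F'$ be a nonempty family of subsets of $W$ closed under supersets. A *conditional plausibility measure* (cpm) is a map $\mathrm{Pl}:2^W\times\mathcal F'\to D$ satisfying:

CPl1. $\mathrm{Pl}(\emptyset|V)=\bot$.

CPl2. $\mathrm{Pl}(W|V)=\top$.

CPl3. $\mathrm{Pl}(U|V)\le\mathrm{Pl}(U'|V)$ whenever $U\subseteq U'$.

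CPl4. $\mathrm{Pl}(U|V)=\mathrm{Pl}(U\cap V|V)$.

Let $Dom(\oplus)$ be the set of tuples $(\mathrm{Pl}(U_1|V),\dots,\mathrm{Pl}(U_n|V))$ with the $U_i$ pairwise disjoint. Let $Dom(\otimes)$ be the set of pairs $(\mathrm{Pl}(U|V\cap V'),\mathrm{Pl}(V|V'))$ with $V\cap V'\in\mathcal F'$.

**Definition 2.1:** (Halpern, 2001) A cpm is *algebraic* if, for some binary operations $\oplus$ and $\otimes$ on $D$, the following hold.

Acc4. $U\cap V\in\mathcal F'$ whenever $V\in\mathcal F'$ and $\mathrm{Pl}(U|V)\ne\bot$.

Alg1. $\mathrm{Pl}(U\cup U'|V)=\mathrm{Pl}(U|V)\oplus\mathrm{Pl}(U'|V)$ for disjoint $U,U'$.

Alg2. $\mathrm{Pl}(U\cap V|V')=\mathrm{Pl}(U|V\cap V')\otimes\mathrm{Pl}(V|V')$ for $V\cap V'\in\mathcal F'$.

Alg3. $a\otimes\bigoplus_i b_i=\bigoplus_i(a\otimes b_i)$, provided that $Dom(\otimes)$ contains each $(a,b_i)$ and $(a,\bigoplus_i b_i)$, and $Dom(\oplus)$ contains $(b_i)_i$ and $(a\otimes b_i)_i$.

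Alg4. For $(a,c),(b,c)\in Dom(\otimes)$ with $c\neq\bot$, $a\otimes c\le b\otimes c$ implies $a\le b$. ∎

A cpm is *standard* if $\mathcal F'=\{V:\mathrm{Pl}(V|W)\ne\bot\}$. A world $w$ is *possible* if $\{w\}\in\mathcal F'$. A standard cpm is *positive* if all worlds are possible.

Part (c) of the next lemma is implicit in Halpern's proof of decomposition.

**Lemma 2.2:** *Let Pl be standard and algebraic.*

*(a) For $V\in\mathcal F'$, $\mathrm{Pl}(U|V)\neq\bot$ iff $U\cap V\in\mathcal F'$.*

*(b) $V\in\mathcal F'$ iff $V$ contains a possible world.*

*(c) If $V\in\mathcal F'$ is partitioned into sets $V_i$, and $\mathrm{Pl}(U|V_i)=a$ for every $V_i\in\mathcal F'$, then $\mathrm{Pl}(U|V)=a$.*

**Proof:** One direction of (a) is Acc4. For the other, suppose that $\mathrm{Pl}(U|V)=\bot$. Then Alg2 gives $\mathrm{Pl}(U\cap V|W)=\mathrm{Pl}(\emptyset|V)\otimes\mathrm{Pl}(V|W)=\mathrm{Pl}(\emptyset|W)=\bot$, so $U\cap V\notin\mathcal F'$.

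By Alg1, $\bot$ is neutral for $\oplus$ on the values of Pl. So a set of impossible worlds has plausibility $\bot$. Together with closure under supersets, this gives (b).

For (c), let $V_1,\dots,V_m$ be the cells in $\mathcal F'$; by (b), $m\ge1$. The other cells and their subsets have plausibility $\bot$ given $V$. Put $b_i=\mathrm{Pl}(V_i|V)$ for $i\le m$. Then $\bigoplus_i b_i=\top$, $(a,b_i)\in Dom(\otimes)$, and $a\otimes b_i=\mathrm{Pl}(U\cap V_i|V)$. Moreover, $(a,\top)=(\mathrm{Pl}(U|V_1),\mathrm{Pl}(V_1|V_1))\in Dom(\otimes)$, and $a\otimes\top=a$ by Alg2. Hence Alg3 applies, and $\mathrm{Pl}(U|V)=\bigoplus_i(a\otimes b_i)=a$. ∎

## 3. Independence and Irrelevance

A *relation* is a set of triples $(A,B|K)$ of pairwise disjoint sets of variables. A triple is *trivial* if $A$ or $B$ is empty, and its *mirror image* is $(B,A|K)$. The *symmetric part* $\mathrm{sym}(J)$ of a relation $J$ consists of those triples in $J$ whose mirror images are in $J$.

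**Definition 3.1:** $B$ is *irrelevant to $A$ given $K$*, written $\mathrm{Ir}(A,B|K)$, if
$$\mathrm{Pl}(A=a\mid B=b,\,K=k)=\mathrm{Pl}(A=a\mid K=k)$$
for all $a,b,k$ such that the event $(B=b,\,K=k)$ is in $\mathcal F'$. The *independence relation* of Pl is $I=\mathrm{sym}(\mathrm{Ir})$. ∎

The relation $I$ is Halpern's conditional independence of random variables. A *semi-graphoid* is a symmetric relation that contains the trivial triples and satisfies
$$I(A,BC|K)\iff I(A,B|K)\text{ and }I(A,C|BK).$$
Symmetry and this equivalence are Halpern's properties CIRV1–4. The forward implications are *decomposition* and *weak union*, and the backward implication is *contraction*.

Consider the following rules for a relation $J$, where $A,B,C,K$ are pairwise disjoint.

IR0. $J$ contains the trivial triples.

IR1. $J(A,BC|K)$ iff $J(A,B|K)$ and $J(A,C|BK)$.

IR2. $J(AB,C|K)$ iff $J(B,C|K)$ and $J(A,C|BK)$.

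IR3. If $J(A,B|CK)$ and $J(A,C|BK)$, then $J(A,BC|K)$.

A *graphoid* is a semi-graphoid satisfying IR3, which is known as *intersection*. Equivalently, it is a symmetric relation satisfying IR0–3.

We need one more rule. Say that sets $K\subseteq L$ disjoint from $A$ are *$A$-linked* if $J(A,L\setminus K|K)$, and regard links as undirected.

ZZ. If a chain of $A$-links joins $K$ to $BK$, then $J(A,B|K)$.

This *zigzag* rule resembles the cyclic rules of Studený (1992), but its proof needs no information theory.

**Theorem 3.2:** *For every standard algebraic cpm, Ir satisfies IR0–2 and ZZ; consequently $I$ is a semi-graphoid. If the cpm is positive, Ir also satisfies IR3.*

**Proof:** Write $K\equiv_A L$ if $\mathrm{Pl}(A=a|K=w_K)=\mathrm{Pl}(A=a|L=w_L)$ for all $a$ and all possible $w$. This is an equivalence relation, and by Lemma 2.2(b), $\mathrm{Ir}(A,B|K)$ iff $BK\equiv_A K$. This gives IR0, ZZ, and the backward direction of IR1.

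For the forward direction, suppose that $BCK\equiv_A K$. For possible $w$, partition the event $BK=w_{BK}$ by the value of $C$. Lemma 2.2(c) gives $BK\equiv_A K$, and hence also $BCK\equiv_A BK$.

For IR2, let $V$ be the event $K=k$, and suppose that $V'=V\cap(C=c)$ is in $\mathcal F'$. Let $U_a$ and $U_b$ be the events $A=a$ and $B=b$. Either side of IR2 implies that $\mathrm{Pl}(U_b|V')=\mathrm{Pl}(U_b|V)$; for the left side, sum over $a$ using Alg1. Call this value $e$. If $e=\bot$, then $U_a\cap U_b$ has plausibility $\bot$ given either $V$ or $V'$, and $U_b\cap V'\notin\mathcal F'$ by Lemma 2.2(a). So neither side of IR2 requires anything further for these $b,c,k$. If $e\ne\bot$, then Acc4, Alg2, and Alg4 give
$$\mathrm{Pl}(U_a\cap U_b|V')=\mathrm{Pl}(U_a\cap U_b|V)\iff\mathrm{Pl}(U_a|U_b\cap V')=\mathrm{Pl}(U_a|U_b\cap V).$$
This proves IR2. Applying IR1 to a triple and IR2 to its mirror image shows that $I$ is a semi-graphoid.

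Finally, suppose that Pl is positive and the premises of IR3 hold. Then $\mathrm{Pl}(A=a|B=b,C=c,K=k)$ is always defined, and is unchanged when either $b$ or $c$ is changed. It is therefore constant in $(b,c)$, and Lemma 2.2(c) gives the conclusion. ∎

Even without positivity, this conclusion is strictly stronger than CIRV1–4.

**Example 3.3:** Let $X,Y,Z,T$ be variables. Assume
$$I(X,T|Z),\quad I(X,Z|T),\quad I(X,Y|T),\quad I(X,T|Y),\quad I(X,Z|Y),$$
together with the statements obtained by exchanging $X$ and $Y$. The chain $Z,ZT,T,TY,Y,YZ$ consists of $X$-links, so $\mathrm{Ir}(X,Y|Z)$. Symmetrically, $\mathrm{Ir}(Y,X|Z)$. Thus $I(X,Y|Z)$ holds in every standard algebraic cpm satisfying the premises.

CIRV1–4 do not yield this conclusion. The premises, their mirror images, and the trivial triples already form a semi-graphoid: decomposition and weak union have nothing to split, and contraction needs conditioning sets of different sizes. ∎

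Standardness cannot be dropped. Cozman and Seidenfeld (2007) showed that weak union can fail when conditioning on null events is allowed. Here is an instance.

**Example 3.4:** Let $X,Y,Z$ be binary. Let $\mu_1,\dots,\mu_4$ be probability measures concentrated on $(X,Z)=(0,0),(0,1),(1,0),(1,1)$, respectively, with $Y=0$ having probability $1/2,1/2,1/2,1/3$. For $V\neq\emptyset$, put $\mathrm{Pl}(U|V)=\mu_i(U|V)$, where $i$ is least with $\mu_i(V)>0$. This cpm is algebraic under truncated addition and ordinary multiplication.

The event $X=0$ has plausibility 1 given any values of $Y$ and $Z$. Given either value of $X$, just as unconditionally, $Z=0$ and $Y$ is uniform. So $I(X,YZ|\emptyset)$ holds. But $\mathrm{Pl}(Y=0|X=1,Z=1)=1/3$, while $\mathrm{Pl}(Y=0|Z=1)=1/2$, so $I(X,Y|Z)$ fails. ∎

Halpern's proof uses standardness tacitly at the end of its step 3(a). His constructions of cpms from unconditional measures all produce standard cpms, so those applications are unaffected.

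## 4. Completeness

**Theorem 4.1:** *For every choice of the ranges of the variables, a relation $J$ is the irrelevance relation of a positive algebraic cpm if and only if it satisfies IR0–3. Moreover, the cpm can be chosen so that $\oplus$ and $\otimes$ are commutative, associative, and monotonic on all of $D$.*

The "only if" direction is part of Theorem 3.2. In the next two subsections we fix a relation $J$ satisfying IR0–3 and construct the cpm.

### 4.1 Boundaries

The first step is to find the part of $K$ that matters to $A$. For graphoids this is the Markov boundary (Pearl, 1988).

**Lemma 4.2:** *For disjoint $A$ and $K$, there is a set $\partial_AK\subseteq K$ such that, for $M\subseteq K$, $J(A,K\setminus M|M)$ holds iff $\partial_AK\subseteq M$. Furthermore, $\partial_\emptyset K=\emptyset$, and:*

*(a) if $\partial_AK\subseteq M\subseteq K$, then $\partial_AM=\partial_AK$;*

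*(b) $\partial_{AB}K=(\partial_A(BK)\setminus B)\cup\partial_BK$ for pairwise disjoint $A,B,K$;*

*(c) if $B\subseteq A$, then $\partial_BK\subseteq\partial_AK$ and $\partial_B\partial_AK=\partial_BK$;*

*(d) $J(A,B|K)$ iff $\partial_A(BK)=\partial_AK$.*

**Proof:** Call $M\subseteq K$ *sufficient* if $J(A,K\setminus M|M)$. By IR0, $K$ is sufficient. By IR1, so is every subset of $K$ containing a sufficient set.

Suppose that $M$ and $M'$ are sufficient. Put $L=M\cap M'$, $B=M\setminus L$, and $C=M'\setminus L$. IR1 gives $J(A,C|BL)$ and $J(A,B|CL)$, so $J(A,BC|L)$ by IR3. Since $BCL$ is sufficient, IR1 shows that $L$ is sufficient. So there is a least sufficient set, which we take as $\partial_AK$. It is empty if $A=\emptyset$, by IR0.

In (a) we have $J(A,K\setminus M|M)$. So, by IR1, $J(A,K\setminus L|L)$ and $J(A,M\setminus L|L)$ are equivalent for $L\subseteq M$. This proves (a).

By IR2, $J(AB,K\setminus M|M)$ holds iff both $J(B,K\setminus M|M)$ and $J(A,K\setminus M|BM)$ do. These say that $\partial_BK\subseteq M$ and $\partial_A(BK)\subseteq BM$, which proves (b). Part (c) follows from (b) and (a). Finally, $J(A,B|K)$ holds iff $\partial_A(BK)\subseteq K$, so (d) follows from (a). ∎

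### 4.2 The Construction

A *literal* is a statement $X=x$. Let $g,h,k,t$ denote sets of literals, with juxtaposition again denoting union. Two such sets are *apart* if they mention no common variable. If $h$ and $t$ are apart and mention the sets of variables $A$ and $K$, respectively, let $\partial_ht$ consist of the literals in $t$ whose variables lie in $\partial_AK$. Parts (a)–(c) of Lemma 4.2 carry over to sets of literals, with "apart" in place of "disjoint".

A *label* is a pair $(h,\tau)$, where the *head* $h$ is a set of literals and $\tau$ is a nonempty family of sets of literals, each apart from $h$. Define
$$(h,\tau)\oplus(h',\tau')=\bigl(h\cap h',\ \{\partial_{h\cap h'}t:t\in\tau\cup\tau'\}\bigr),$$
$$(h,\tau)\otimes(h',\tau')=\bigl(hh',\ \{tt'-hh':t\in\tau,\ t'\in\tau'\}\bigr),$$
where $t-h$ is obtained from $t$ by deleting the literals whose variables are mentioned in $h$.

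Both operations are commutative, and $\otimes$ is clearly associative. By Lemma 4.2(c), either bracketing of a threefold sum intersects the three heads and applies the corresponding $\partial$ to every member of the three families. So $\oplus$ is associative too.

For $h$ and $k$ apart, write $\langle h|k\rangle=(h,\{\partial_hk\})$. This label represents "$h$ given $k$", with the irrelevant part of $k$ forgotten.

**Lemma 4.3:** *The following hold whenever the labels involved are defined.*

*(a) $\langle h|k\rangle\oplus\langle h'|k\rangle=\langle h\cap h'|k\rangle$.*

*(b) $\langle g|hk\rangle\otimes\langle h|k\rangle=\langle gh|k\rangle$.*

*(c) If $\langle gh|k\rangle=\langle gh|k'\rangle$, then $\langle g|hk\rangle=\langle g|hk'\rangle$ and $\langle h|k\rangle=\langle h|k'\rangle$.*

**Proof:** Parts (a) and (b) follow from Lemma 4.2(c) and (b), respectively. For (c), let $t=\partial_{gh}k=\partial_{gh}k'$. Lemma 4.2(b) gives $\partial_g(hk)\subseteq ht\subseteq hk$ and $\partial_hk\subseteq t\subseteq k$. By Lemma 4.2(a), $\partial_g(hk)=\partial_g(ht)$ and $\partial_hk=\partial_ht$. The same equalities hold with $k'$ in place of $k$. ∎

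The domain $D$ consists of:

- an element $\bot$, of *weight* 0;
- all pairs $(p,\lambda)$, where $\lambda$ is a label and the weight $p$ lies in $(0,1)$;
- the pair $\top=(1,(\emptyset,\{\emptyset\}))$, of weight 1.

Put $d<d'$ iff $d$ has strictly smaller weight than $d'$. Distinct elements of equal weight are incomparable. Let $\bot$ be neutral for $\oplus$ and absorbing for $\otimes$, and otherwise define
$$(p,\lambda)\otimes(p',\lambda')=(pp',\lambda\otimes\lambda'),\qquad
(p,\lambda)\oplus(p',\lambda')=\begin{cases}(p+p',\lambda\oplus\lambda')&\text{if }p+p'<1,\\ \top&\text{otherwise.}\end{cases}$$
These operations are commutative and associative. They are also monotonic. Indeed, strictly increasing one argument strictly increases the weight of the result, unless the result is a product with $\bot$ or a sum already equal to $\top$.

It remains to assign values to arbitrary events. For $V\ne\emptyset$, let $\mathrm{fix}(V)$ be the set of literals that are true throughout $V$. Note that
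$$\mathrm{fix}(V\cup V')=\mathrm{fix}(V)\cap\mathrm{fix}(V').\tag{1}$$
Let $\mathcal F'$ consist of all nonempty events. Put $\mathrm{Pl}(U|V)=\bot$ if $U\cap V=\emptyset$. Otherwise put
$$\mathrm{Pl}(U|V)=\left(\frac{|U\cap V|}{|V|},\ \langle h|k\rangle\right),\quad\text{where }k=\mathrm{fix}(V)\text{ and }h=\mathrm{fix}(U\cap V)\setminus k.$$
Here $h$ and $k$ are apart, since $\mathrm{fix}(U\cap V)$ contains $k$ and has at most one literal per variable. If the weight is 1, then $h=\emptyset$ and the value is $\top$.

**Proof of Theorem 4.1:** CPl1, CPl2, CPl4, Acc4, and positivity are immediate. For CPl3, if $U\subseteq U'$, then either $U\cap V=U'\cap V$ or the weight strictly increases.

For Alg1, we may assume that $U$ and $U'$ both meet $V$. By (1) and Lemma 4.3(a), the label of $\mathrm{Pl}(U\cup U'|V)$ is the sum of the two labels, and its weight is the sum of the two weights. If that weight is 1, both sides of Alg1 are $\top$. This argument also shows that a tuple in $Dom(\oplus)$ with no entry $\bot$ is summed by adding the weights and the labels separately, even when the total weight is 1.

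For Alg2, both sides are $\bot$ if $U\cap V\cap V'=\emptyset$. Otherwise write $\mathrm{fix}(V')=k$, $\mathrm{fix}(V\cap V')=hk$, and $\mathrm{fix}(U\cap V\cap V')=ghk$, with $g,h,k$ pairwise apart. The weights multiply correctly, and so do the labels, by Lemma 4.3(b). We have also shown:

$(*)$ If $(a,c)\in Dom(\otimes)$, then $c\neq\bot$. If also $a\ne\bot$, then the labels of $a$, $c$, and $a\otimes c$ have the forms $\langle g|hk\rangle$, $\langle h|k\rangle$, and $\langle gh|k\rangle$.

For Alg3, both sides are $\bot$ if $a=\bot$. Otherwise the weights of the two sides agree, and we need only compare labels. Let $a$ have label $\alpha$ with head $g$, and let $b_i$ have label $\beta_i$ with head $h_i$. By $(*)$, there are sets $k_i$ with
$$\alpha=\langle g|h_ik_i\rangle,\qquad\beta_i=\langle h_i|k_i\rangle,\qquad\alpha\otimes\beta_i=\langle gh_i|k_i\rangle.$$
Since $(a\otimes b_i)_i\in Dom(\oplus)$, these products are plausibilities conditional on one event. So there is a single $k$ with $\alpha\otimes\beta_i=\langle gh_i|k\rangle$ for all $i$. By Lemma 4.3(c),
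$$\alpha=\langle g|h_ik\rangle\quad\text{and}\quad\beta_i=\langle h_i|k\rangle\quad\text{for all }i.$$
Write $\alpha=(g,\{t\})$ and $h=\bigcap_ih_i$. Since $t=\partial_g(h_ik)\subseteq h_ik$ for every $i$, we have $t\subseteq hk\subseteq h_1k$. By Lemma 4.2(a), $\alpha=\langle g|hk\rangle$. Lemma 4.3(a) and (b) now give
$$\alpha\otimes\bigoplus_i\beta_i=\langle g|hk\rangle\otimes\langle h|k\rangle=\langle gh|k\rangle=\bigoplus_i\langle gh_i|k\rangle=\bigoplus_i(\alpha\otimes\beta_i).$$

For Alg4, if $a\otimes c<b\otimes c$, then comparing weights gives $a<b$. If $a\otimes c=b\otimes c$, then $a$ and $b$ have the same weight, which we may assume is nonzero. By $(*)$, their labels are $\langle g|hk\rangle$ and $\langle g'|hk'\rangle$, where $h$ is the head of $c$ and $\langle gh|k\rangle=\langle g'h|k'\rangle$. Hence $g=g'$, and Lemma 4.3(c) gives $a=b$.

Thus Pl is a positive algebraic cpm. To compute its irrelevance relation, regard assignments $a,b,k$ to disjoint sets $A,B,K$ as sets of literals. Every range has at least two values, so applying $\mathrm{fix}$ to the event described by an assignment returns that assignment. Hence $\mathrm{Pl}(A=a|B=b,K=k)$ and $\mathrm{Pl}(A=a|K=k)$ have labels $\langle a|bk\rangle$ and $\langle a|k\rangle$. Their weights are equal, so they coincide iff $\partial_A(BK)=\partial_AK$. By Lemma 4.2(d), $\mathrm{Ir}=J$. ∎

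### 4.3 Consequences for Independence

For a set $\Sigma$ of triples, let $\mathrm{cl}(\Sigma)$ be the least relation that contains $\Sigma$ and its mirror images and satisfies IR0–3. Say that $\Sigma$ *entails* a triple $\sigma$ over a class of cpms if every cpm in the class with $\Sigma\subseteq I$ has $\sigma\in I$.

**Corollary 4.4:**

*(a) The triples entailed by $\Sigma$ over positive algebraic cpms are exactly those in $\mathrm{sym}(\mathrm{cl}(\Sigma))$. One such cpm on binary variables satisfies these independencies and no others.*

*(b) $\Sigma$ is the independence relation of a positive algebraic cpm iff $\Sigma=\mathrm{sym}(\mathrm{cl}(\Sigma))$.*

*(c) The graphoids are exactly the independence relations of the positive algebraic cpms whose irrelevance relation is symmetric.*

**Proof:** If $\Sigma\subseteq I$, then $\mathrm{cl}(\Sigma)\subseteq\mathrm{Ir}$ by Theorem 3.2. By Theorem 4.1, some cpm has $\mathrm{Ir}=\mathrm{cl}(\Sigma)$. This proves (a) and (b). Part (c) is Theorem 4.1 for symmetric $J$. ∎

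In particular, every inference rule for independence that is valid for all algebraic cpms, or for all standard ones, is derivable from the graphoid axioms. For classes of independence relations we have
$$\text{graphoids}\ \subsetneq\ \text{positive algebraic}\ \subsetneq\ \text{standard algebraic}\ \subsetneq\ \text{semi-graphoids}.$$

To see that the first inclusion is strict, take three variables $X,Y,Z$. Let $J$ consist of the trivial triples, all triples with first argument $X$, and $(Y,X|Z)$ and $(Z,X|Y)$. This relation satisfies IR0–3, but its symmetric part violates intersection. For the second, take three copies of one fair coin. Any two are independent given the third. For a positive cpm, IR3 and IR1 would then make them pairwise independent, which they are not. The third inclusion is strict by Example 3.3.

### 4.4 Limits of the Characterization

Corollary 4.4 reasons about independence by way of irrelevance. The next result explains why: rules that use only independence statements about the given variables need unboundedly many premises.

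**Proposition 4.5:** *For every $m\ge1$ there is a relation $\Sigma$ such that, over positive algebraic cpms, everything entailed by at most $m$ members of $\Sigma$ is in $\Sigma$, although $\Sigma$ entails a triple outside $\Sigma$.*

**Proof:** See the appendix. ∎

Without positivity, no effective axiomatization is complete. For nonempty $\Omega\subseteq W$, the *two-valued cpm on $\Omega$* conditions on the events that meet $\Omega$. It takes $\mathrm{Pl}(U|V)=\top$ if $U\cap V$ meets $\Omega$, and $\bot$ otherwise. It can be viewed both as a ranking function and as a possibility measure.

**Theorem 4.6:** *Let $\mathcal C$ be a class of standard algebraic cpms, with arbitrary finite ranges allowed. Suppose that $\mathcal C$ contains either all two-valued cpms or all uniform probability measures on nonempty sets of worlds. Then the set of pairs $(\Sigma,\sigma)$ such that $\Sigma$ entails $\sigma$ over $\mathcal C$ is not recursively enumerable.*

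**Proof:** See the appendix. ∎

Undecidability for database relations, which correspond to two-valued cpms, is due to Herrmann (1995). For probability it is due to Li (2022) and Kühne and Yashfe (2022). Theorem 4.6 extends these results to all such classes at once, including the class of all standard algebraic cpms.

Finally, two examples show that natural further demands on $D$ would make Theorem 4.1 false. In both, Pl is positive and algebraic, $w$ is an arbitrary world, and $[A|K]$ abbreviates $\mathrm{Pl}(A=w_A|K=w_K)$.

**Example 4.7:** The order on $D$ cannot be required to be total. Let $J$ consist of the trivial triples, the following triples, and their mirror images:

- $(Z,S|TT')$, $(Z,S'|TT')$, $(Z,T|SS')$, $(Z,T'|SS')$, for $Z\in\{X,Y\}$;
- $(X,S'|YST)$, $(X,T'|YST)$, $(X,S|YS'T')$, $(X,T|YS'T')$;
- $(Y,S'|XST')$, $(Y,T|XST')$, $(Y,S|XS'T)$, $(Y,T'|XS'T)$.

This relation is a graphoid. Intersection never applies nontrivially, because listed triples that mention the same variables have disjoint pairs to the left of the bar. Contraction would need a four-variable triple $(A,B|K)$ and a five-variable triple $(A,C|BK)$. Then $C$ is $X$ or $Y$, so $A$ is one of $S,S',T,T'$. The five-variable triple puts the primed or unprimed partner of $A$ in $BK$, whereas the four-variable triple omits that partner.

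Suppose that $\mathrm{Ir}\supseteq J$. Put $a=[X|YST]$, $a'=[X|YS'T']$, $b=[Y|XST']$, and $b'=[Y|XS'T]$. Expanding $[XY|L]$ by Alg2 in both orders, for $L=STT'$, $S'TT'$, $SS'T$, and $SS'T'$, gives
$$a\otimes c=b\otimes d,\qquad a'\otimes c=b'\otimes d,\qquad a\otimes c'=b'\otimes d',\qquad a'\otimes c'=b\otimes d',$$
where $c=[Y|TT']$, $d=[X|TT']$, $c'=[Y|SS']$, and $d'=[X|SS']$.

If the order is total, Alg4 and the first two equations show that $a$ compares with $a'$ as $b$ does with $b'$. The last two show the opposite. So $a=a'$ for every $w$. Since $a'$ does not depend on $w_{ST}$, Lemma 2.2(c) gives $\mathrm{Ir}(X,ST|Y)$. Thus $\mathrm{Ir}\ne J$. ∎

**Example 4.8:** If $\otimes$ is commutative and associative, cancellation cannot be required for all $c\ne\bot$ without the restriction to $Dom(\otimes)$. Otherwise the nonzero values of Pl would generate a cancellative commutative semigroup, which embeds in a group. Writing $[K]$ for $[K|\emptyset]$, we would have $I(A,B|K)$ iff $[ABK][K]/([AK][BK])=1$ for all $w$.

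Following Studený (1989), multiply these ratios for $(X,Y|ST)$, $(S,T|X)$, $(S,T|Y)$, and $(X,Y|\emptyset)$. The result is
$$\frac{[XYST][XY][ST]}{[XS][XT][YS][YT]},$$
which is unchanged by exchanging $(X,Y)$ with $(S,T)$. So, of these four triples and their four images under the exchange, any seven entail the eighth. But any seven of them, with their mirror images and the trivial triples, form a graphoid, since contraction and intersection need two pairs sharing exactly one variable. ∎

## 5. Bayesian Networks

For a dag $G$ on $\mathcal X$, let $\Sigma_G$ consist of the triples asserting that each variable is independent of its other nondescendants given its parents. A cpm is *compatible* with $G$ if $\Sigma_G\subseteq I$.

Halpern (2001, Section 5.3) considers the independencies implied by one network. Theorem 4.1 lets us treat any number of networks, such as those supplied by different experts.

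**Corollary 5.1:** *Let $G_1,\dots,G_m$ be dags on $n$ variables. The independencies common to all positive algebraic cpms compatible with every $G_i$ form the relation $\mathrm{sym}(\mathrm{cl}(\bigcup_i\Sigma_{G_i}))$. This relation can be computed in time $m\,2^{O(n)}$, and one such cpm on binary variables has exactly these independencies. For $m=1$, it is d-separation.*

**Proof:** Apply Corollary 4.4(a). There are $4^n$ triples and $O(5^n)$ rule instances, which gives the time bound. For the last claim, d-separation in $G$ is a graphoid containing $\Sigma_G$ (Pearl, 1988), so it contains $\mathrm{cl}(\Sigma_G)$. Conversely, every semi-graphoid containing $\Sigma_G$ contains all d-separation statements (Geiger et al., 1990). ∎

For probability measures with unrestricted finite ranges and supports, by contrast, the corresponding problem is undecidable already for two networks (Li, 2024).

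## 6. Conclusion

For positive algebraic cpms, IR0–3 determine exactly which irrelevance and independence relations occur. This also bears on Halpern's question of whether Alg1–4 are necessary. As far as the resulting relations are concerned, they cost nothing: any graphoid, whatever representation of uncertainty produces it, is also produced by an algebraic cpm.

Two cases are not settled here. We do not know the exact laws for positive cpms with totally ordered values, where Example 4.7 shows that irrelevance obeys more rules. Nor do we know them for nonstandard cpms, where Example 3.4 shows that even weak union fails.

## Appendix A. Proofs

**Proposition 4.5:** *For every $m\ge1$ there is a relation $\Sigma$ such that, over positive algebraic cpms, everything entailed by at most $m$ members of $\Sigma$ is in $\Sigma$, although $\Sigma$ entails a triple outside $\Sigma$.*

**Proof:** Let $n=m+2$, and take variables $X,Z,Y_0,\dots,Y_n$. Let $\Sigma$ consist of the trivial triples, the triples
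$$(X,Y_0|Y_1),\qquad(Y_n,X|Z),\qquad(Y_n,Z|X),\qquad\sigma_i=(X,Y_{i+1}|Y_i)\quad(0\le i<n),$$
and their mirror images. IR3 and IR1 give $\mathrm{Ir}(Y_n,X|\emptyset)$ and $\mathrm{Ir}(X,Y_1|\emptyset)$. Repeated use of IR1 along the $\sigma_i$ then gives $\mathrm{Ir}(X,Y_n|\emptyset)$. So $\Sigma$ entails $(X,Y_n|\emptyset)\notin\Sigma$.

Any $m$ members of $\Sigma$ omit both $\sigma_j$ and its mirror image for some $1\le j<n$. Form $J$ by removing these two triples from $\Sigma$ and adding

- $(X,Y_iY_{i+1}|\emptyset)$, $(X,Y_i|\emptyset)$, $(X,Y_{i+1}|\emptyset)$, and $(X,Y_i|Y_{i+1})$, for $0\le i<j$;
- $(Y_n,XZ|\emptyset)$, $(Y_n,X|\emptyset)$, and $(Y_n,Z|\emptyset)$.

The forward directions of IR1 and IR2 hold by inspection. The only nontrivial applications of IR3, or of the backward direction of IR1, have conclusion $(X,Y_iY_{i+1}|\emptyset)$ with $i<j$, or $(Y_n,XZ|\emptyset)$.

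A nontrivial backward application of IR2 needs premises $(B,C|\emptyset)$ and $(A,C|B)$, so $B$ is $X$ or $Y_n$. No nontrivial triple of $J$ is conditioned on $Y_n$. If $B=X$, the second premise forces $C$ to be $Z$ or $Y_n$, and then the first premise is absent.

So $J$ satisfies IR0–3. The relation $\mathrm{sym}(J)$ contains the $m$ chosen members and is contained in $\Sigma$. The result follows from Theorem 4.1. ∎

The proof of Theorem 4.6 uses the following consequence of independence.

**Lemma A.1:** *Let Pl be standard and algebraic, and suppose that $I(A,B|K)$. If possible worlds $v,w$ agree on $K$, then some possible world agrees with $v$ on $AK$ and with $w$ on $BK$.*

**Proof:** We have $\mathrm{Pl}(A=v_A|BK=w_{BK})=\mathrm{Pl}(A=v_A|K=v_K)$, which is not $\bot$ by Lemma 2.2(a). Apply Lemma 2.2(a) and (b) to the left side. ∎

**Theorem 4.6:** *If a class $\mathcal C$ of standard algebraic cpms contains all two-valued cpms or all uniform probability measures on nonempty sets of worlds, then entailment over $\mathcal C$ is not recursively enumerable.*

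**Proof:** We use the word problem for finite monoids. An instance consists of finitely many equations $x_ix_j=x_l$ in unknowns $x_1,\dots,x_m$, and two indices $r,s$. It is *valid* if every solution in every finite monoid has $x_r=x_s$. Validity is undecidable (Gurevich, 1966; see Li, 2022, Section III-A, for this form). Invalid instances can be enumerated, so valid ones cannot.

The encoding below adapts those of Herrmann (1995), Li (2022), and Kühne and Yashfe (2022). The use of duplicate variables to keep triples disjoint follows Li (2021).

*Step 1: constraints on tuples.* Add an unknown $x_0$ and the equations $x_0x_i=x_i$ and $x_ix_0=x_i$ for $0\le i\le m$. This does not affect validity. Take *attributes* $P,Q,S$ and $F_i,G_i,H_i$ for $0\le i\le m$.

For a nonempty finite set of tuples over these attributes, $A\to B$ means that the value of $A$ determines that of $B$. The constraint $A\parallel B$ means that each occurring value of $A$ occurs with each occurring value of $B$. Impose:

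1. $P\parallel Q$ and $PQ\parallel S$.
2. $T\parallel T_1$, $T_1T_2\to T$, and $T_1T\to T_2$, whenever $(T,T_1,T_2)$ is $(F_i,P,Q)$, $(G_i,Q,S)$, or $(H_i,P,S)$. For $i=0$, also $T\parallel T_2$ and $T_2T\to T_1$.
3. $F_iG_j\to H_l$, for each equation $x_ix_j=x_l$.

We claim that, for a valid instance, these constraints imply $F_r\to F_s$. Fix a tuple $w$, and let
$$\alpha_i=\{(P(v),Q(v)):F_i(v)=F_i(w)\}.$$
By constraint 2, $\alpha_i$ is a function from the values of $P$ to those of $Q$, and $\alpha_0$ is a bijection. Define $\beta_i$ from $G_i$, and $\gamma_i$ from $H_i$, in the same way. We compose functions from left to right.

Given an equation $x_ix_j=x_l$ and a value $p$ of $P$, constraint 1 provides a tuple $v$ with $P(v)=p$, $Q(v)=\alpha_i(p)$, and $S(v)=\beta_j(\alpha_i(p))$. By constraint 2, $v$ agrees with $w$ on $F_i$ and $G_j$. By constraint 3, it agrees on $H_l$. So $\alpha_i\beta_j=\gamma_l$.

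In particular $\alpha_0\beta_j=\gamma_j=\alpha_j\beta_0$. Substituting for $\beta_j$ and $\gamma_l$, and cancelling $\beta_0$, gives $\alpha_i\alpha_0^{-1}\alpha_j=\alpha_l$. Thus the maps $\alpha_i\alpha_0^{-1}$ solve the equations in a finite monoid of transformations, and so $\alpha_r=\alpha_s$. Since $PQ\to F_s$, every tuple agreeing with $w$ on $F_r$ agrees with it on $F_s$. This proves the claim.

*Step 2: independence statements.* Let $\mathcal X$ consist of two variables $T',T''$ for each attribute $T$, and two further variables $Y_1,Y_2$. In a triple, write "rest" for the set of all variables not otherwise mentioned. Let $\Sigma$ consist of:

(i) $(T',\text{rest}|T'')$ and $(T'',\text{rest}|T')$, for each attribute $T$;

(ii) $(A',B'|\emptyset)$, for each constraint $A\parallel B$;

(iii) $(T',T''|T_1'T_2')$, for each constraint of the form $T_1T_2\to T$;

(iv) $(Y_e,\text{rest}|F_s')$ and $(Y_e,\text{rest}|F_s'')$, for $e=1,2$.

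Let $\sigma=(Y_1,Y_2|F_r')$. We show that $\Sigma$ entails $\sigma$ over $\mathcal C$ iff the instance is valid.

*Step 3: valid instances.* Let Pl be any standard algebraic cpm satisfying $\Sigma$. For each attribute $T$, consider the values of the pair $(T',T'')$ at possible worlds, and call two such values adjacent if they agree in a coordinate. Let $T^*(w)$ be the connected component of the value at $w$. Then $T^*$ is a function of $T'$ on possible worlds. By (i) and Lemma A.1, a possible world remains possible when its value of $(T',T'')$ is replaced by an adjacent one, and hence by any value in the same component.

The starred attributes, evaluated at possible worlds, satisfy all the constraints of Step 1. For $\parallel$, use (ii) and Lemma A.1. For $T_1T_2\to T$, suppose that $v$ and $w$ agree on $T_1^*$ and $T_2^*$. By the replacement just described, we may assume that they agree on $T_1'$ and $T_2'$, without changing $T^*(v)$. By (iii) and Lemma A.1, the pair $(T'(v),T''(w))$ occurs at a possible world. So $T^*(v)=T^*(w)$.

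By Step 1, $F_s^*$ is a function of $F_r^*$, and hence of $F_r'$. Fix $y$. For possible $w$, let $\varphi(w)$ be the plausibility of $Y_1=y$ given the values at $w$ of all other variables. By (iv), $\varphi$ is a function of $F_s'$ alone, and also of $F_s''$ alone. It is therefore a function of $F_s^*$, and so of $F_r'$. Lemma 2.2(c) and IR1 give $\mathrm{Ir}(Y_1,Y_2|F_r')$. The mirror image follows symmetrically, so $\sigma$ holds.

*Step 4: invalid instances.* Take a solution in a finite monoid with $x_0=1$ and $x_r\ne x_s$. Let $E$ be the monoid algebra over the field with two elements. Let $(P,Q,S)$ range over $E^3$, and put
$$F_i=Q+Px_i,\qquad G_i=S+Qx_i,\qquad H_i=S+Px_i.$$
All the constraints hold; for constraint 3, note that $H_l=F_ix_j+G_j$. Set $T'=T''=T$ and $Y_1=Y_2=F_s$. This defines a set $\Omega$ of worlds, and $\mathcal C$ contains the uniform or the two-valued cpm on $\Omega$.

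Either cpm satisfies $\Sigma$. In (i), (iii), and (iv), the first argument is a function of the conditioning set on $\Omega$. In (ii), the two arguments together are a surjective linear function of $(P,Q,S)$.

The choices $(P,Q)=(0,0)$ and $(1,x_r)$ both give $F_r=0$, but give different values of $F_s$. If $\sigma$ held, Lemma A.1 would produce a possible world with $Y_1\ne Y_2$, and there is none. So $\Sigma$ does not entail $\sigma$. ∎
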